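\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sF}{\mathscr{F}}

\title{Hiding the Summands in Decentralized Optimization:\\
Round Lower Bounds for Perfect Privacy\\ with Polynomial Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secret sharing lets $N\ge 3$ agents run an optimization method while publishing only sums of their updates. For gradient descent, these sums depend on the total objective alone. For faster methods such as ADMM, they also depend on how the objective is divided among the agents. We ask: {\em Can a protocol hide this division and keep the faster rate?} We prove that it cannot, for Lipschitz convex objectives in high dimension $d$, when $N$ and the communication are polynomial in $d$ and privacy is perfect. On the cube with $l_1$-bounded gradients, a fixed small loss takes $\widetilde\Theta(d^{1/3})$ rounds, whereas $O(\log d)$ rounds suffice if the division may leak. On the Euclidean ball with $d=\widetilde\Omega(K^4)$, the best loss after $K$ rounds is $\Theta(1/\sqrt K)$, whereas $O(1/K)$ is possible if it may leak. The lower bounds hold against a single curious agent. They allow unlimited local computation, correlated randomness, a trusted server, and a privacy error exponentially small in $K\log d$.
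\end{abstract}

\section{Introduction}

Decentralized optimization saves communication by letting agents do more than evaluate gradients. For general convex objectives, gradient descent (GD) has loss $O(1/\sqrt K)$ after $K$ rounds. The Alternating Direction Method of Multipliers (ADMM), in which each agent solves a local minimization problem in every round, has loss $O(1/K)$ \cite{HY}. Xiao, Ye and Devadas \cite[Theorem 2.1]{XYD} show that both methods can be run on top of additive secret sharing. Accuracy is unaffected, and each exchange hides the individual updates from up to $N-2$ colluding agents. They note that this leaves open what can be learned from the course of the iteration.

On this point the two methods differ. A sum of gradients is the gradient of the sum, so secret-shared GD reveals only the total objective. Local minimizers are not additive in this way. For $f_i(x)=a_ix^2/2$, a unit proximal step from the point $1$ returns $1/(1+a_i)$. Two agents with coefficients $(0,1)$ contribute $3/2$, while two agents with coefficients $(1/2,1/2)$ contribute $4/3$. One might hope to remove this leak with more elaborate secure computation, which would strengthen the theorem of \cite{XYD} to a guarantee for the entire run at the rate of ADMM. We prove that this is impossible with polynomial communication in high dimension. For $l_1$-bounded gradients, the condition behind the nearly dimension-free bound in \cite[Theorem 4.2]{XYD}, removing the leak can increase the number of rounds exponentially.

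Two lines of earlier work are closest. In optimization, Nemirovski \cite{Nem} and later authors \cite{DG,BJLLS} bound the number of rounds of algorithms that see the objective through a local oracle. Those bounds do not apply to agents who know their own functions, and ADMM beats them. For agents who solve local problems, the lower bounds of \cite{AS,WWSMS} have order $1/K$. In secure computation, Kushilevitz \cite{Kus} constructs two-party functions for which privacy forces exponentially many rounds, but a trusted server evaluates these functions in one round. The round bounds of \cite{DNPR} concern gate-by-gate protocols. Bounds based on private information retrieval \cite{CGKS,DLN} give functions whose private evaluation needs as much communication as the input length. Our problem does have private protocols with short messages, and we bound the number of rounds of all of them.

\textbf{Problem Statement}: Let $p\in[2,\infty]$, $1/p+1/q=1$, and $\cC=\{x\in\mathbb R^d:\norm{x}_p\le1\}$. Let $\sF$ be the class of continuously differentiable convex functions on $\cC$ with $\norm{\nabla f}_q\le 1$. Agent $i\in[1:N]$ holds $f_i\in\sF$, where $N\ge3$, and the task is
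\begin{equation}
\min_{x\in\cC}\ F(x)=\frac1N\sum_{i=1}^N f_i(x).
\end{equation}

A {\em $(K,s)$-protocol} runs with the help of a trusted server. A random seed $\omega$ is drawn independently of the inputs, and agent $i$ receives a tape $\omega_i$ that is a function of $\omega$. In round $k\in[1:K]$, each agent sends the server a message determined by its function, its tape and its earlier replies. The server then gives agent $i$ a private reply $r_i^k$, determined by $\omega$ and all messages so far. Message lengths are fixed in advance and total at most $s\ge1$ bits per agent. Tapes and replies may have any length, and all maps are arbitrary measurable maps. Secure pairwise channels, broadcast, secret sharing and preprocessing are special cases.

The {\em view} of agent $i$ after round $k$ is $V_i^k=(\omega_i,r_i^1,\dots,r_i^k)$. At the end, a designated agent, say agent $1$, computes $\hat x\in\cC$ from its function and view. The {\em loss} of the protocol is the supremum over all inputs of $\E F(\hat x)-\min_\cC F$.

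\textbf{Sum Privacy}: We allow an agent to learn the whole function $F$, and ask only that it learn nothing further. Privacy up to the sum of the objectives has been considered before, for example in \cite{GGCV}.

\begin{definition}
A protocol is $\delta$-sum-private if, for every agent $i$ and all inputs $f_{[1:N]}$ and $f'_{[1:N]}$,
\begin{equation}
\boxed{\ f_i=f_i'\ \text{ and }\ \sum_j f_j=\sum_j f_j'
\quad\Longrightarrow\quad
d_{\rm TV}\big(V_i^K(f_{[1:N]}),\,V_i^K(f'_{[1:N]})\big)\le\delta\ }
\end{equation}
It is perfectly sum-private if $\delta=0$. Privacy against a coalition is defined in the same way, using the inputs and the joint view of its members.
\end{definition}

This requirement is weaker than the usual one for secure approximation \cite{FIMNSW}. A perfectly secure protocol for any output whose law depends only on $F$ is perfectly sum-private, so our lower bound covers it.

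\textbf{Methodology Overview}: We arrange smoothed versions of Nemirovski's hard function \cite{Nem} in a tree, where each child adds one affine piece to its parent. Agents $3,\dots,N$ hold the function at a secret leaf. They know an almost optimal point from the start, so the instance is easy without privacy. Agents $1$ and $2$ each hold a weak quadratic plus small increments for a random half of the edges of the tree.

We then move the input of agents $3,\dots,N$ from the root to the leaf in small steps. By sum privacy, agent $1$ cannot distinguish one step from the flip of one random bit of agent $2$. Agent $2$ has far more random bits than it can report, so the flip matters only if its earlier view pointed to that bit. The same holds with the two agents exchanged. A potential function turns this recursion into a bound of constantly many tree levels per round. A separate geometric argument shows that the exponentially many increments rarely overlap, which keeps the inputs convex.

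\textbf{Contribution and organization}:
\begin{enumerate}[label=(\roman*)]
\item Our main result is Theorem \ref{main}. For a universal constant $C$, every $\delta$-sum-private $(K,s)$-protocol has loss $\Omega(K^{-1/p})$, provided that $d\ge CK^{3+2/p}\ln(dNs)$ and $\delta\le(dNs)^{-8K}$.
\item For perfect privacy, with $N$ and $s$ polynomial in $d$, we show that this bound is tight in two settings. It is tight up to logarithms on the cube at constant accuracy (Theorem \ref{cube}), and up to a constant on the Euclidean ball in the above range of $d$ (Theorem \ref{ball}). Dropping sum privacy saves exponentially many rounds in the first setting and quadratically many in the second. The protocols used for these comparisons adapt known methods and are given in Sections 2 and 3.
\end{enumerate}

\section{Protocol Description and Privacy Analysis}

All our protocols communicate through Algorithm \ref{avg}, applied to each coordinate of a vector. It uses the standard pairwise masks \cite{Chaum,Bon}. Rounding after masking keeps the privacy perfect for real inputs. The server does nothing except relay the broadcasts.

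\begin{algorithm}[h]
\caption{Secure Average}
\label{avg}
\begin{algorithmic}
\STATE {\bfseries Input:} $a_i\in[-4,4]$ for each agent $i$, an integer resolution $R\ge1$, and $M=10NR$.
\STATE Each pair of agents shares a fresh mask $\zeta_{ij}=-\zeta_{ji}$, uniform on $\mathbb R/M\mathbb Z$.
\STATE Agent $i$ broadcasts the element of $\mathbb Z/M\mathbb Z$ nearest to $Ra_i+\sum_{j\ne i}\zeta_{ij}$.
\STATE {\bfseries Output:} the sum of the broadcasts, represented in $(-M/2,M/2]$ and divided by $NR$.
\end{algorithmic}
\end{algorithm}

Call a protocol {\em affine} if it communicates only through Algorithm \ref{avg} and every call has inputs $a_i=A(f_i)+a$. Here the linear functional $A$ and the constant $a$ are determined by public coins and earlier broadcasts. GD with averaged gradients is affine.

\begin{thm}
\label{secure}
The output of Algorithm \ref{avg} is an unbiased estimate of $\frac1N\sum_i a_i$, with error at most $1/(2R)$. Every affine protocol is perfectly sum-private against coalitions of up to $N-2$ agents.
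\end{thm}

The proof is in Appendix A. Truncating the masks to $\lambda$ fractional bits changes each broadcast with probability $O(N2^{-\lambda})$. The agents can therefore exchange finite masks over secure channels in one extra round, at the price of a privacy error exponentially small in $\lambda$.

Algorithm \ref{dual} also publishes nothing but secure averages. It is dual decomposition with multiplicative weights, in the manner of \cite{PST}. Like ADMM, it uses local minimizers and is not affine.

\begin{algorithm}[h]
\caption{Dual Decomposition on the Cube}
\label{dual}
\begin{algorithmic}
\STATE Each agent runs exponential weights over the $2d$ vectors $\pm e_1,\dots,\pm e_d$.
\FOR{$k=1,\dots,K$}
\STATE Agent $i$ lets $\lambda_i^k$ be the mean of its current distribution.
\STATE Estimate $\bar\lambda^k=\frac1N\sum_i\lambda_i^k$ by $\hat\lambda^k$, using Algorithm \ref{avg} with $R=dK$.
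\STATE Set $x^k=\operatorname{sign}(\hat\lambda^k)$.
\STATE Agent $i$ computes $x_i^k\in\arg\min_{x\in\cC}\{f_i(x)+\ip{\lambda_i^k}{x}\}$ and gives each vector $\lambda$ the gain $\ip{\lambda}{x_i^k-x^k}$.
\ENDFOR
\STATE {\bfseries Output:} $\hat x=\frac1K\sum_kx^k$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and Round Tradeoff Analysis}

We first record what can be achieved with and without sum privacy. The proofs are in Appendices B and C. The notation $\widetilde O$ hides polylogarithmic factors in $d$.

\begin{thm}
\label{private}
There are protocols, perfectly sum-private against $N-2$ colluding agents, with the following guarantees.
\begin{enumerate}[label=(\roman*)]
\item For $p=2$, the loss after $K$ rounds is at most $2/\sqrt K$, with $s=O(Kd\log(dN))$.
\item For $p=\infty$ and any fixed $\alpha>0$, the loss after $\widetilde O(d^{1/3})$ rounds is at most $\alpha$, with $s=\widetilde O(d^2\log N)$.
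\end{enumerate}
\end{thm}

\begin{thm}
\label{fast}
There are $K$-round protocols that communicate only through Algorithm \ref{avg}, with $s=O(Kd\log(dNK))$, whose loss is $O(1/K)$ for $p=2$ and at most $\sqrt{8\ln(2d)/K}+1/K$ for $p=\infty$.
\end{thm}

The main theorem shows that the rates of Theorem \ref{fast} require a leak.

\begin{thm}
\label{main}
There is a universal constant $C$ such that the following holds for all $p\in[2,\infty]$, $N\ge3$ and $K,s\ge1$. If
\begin{equation}
\label{range}
d\ge CK^{3+2/p}\ln(dNs)\qquad\text{and}\qquad \delta\le(dNs)^{-8K},
\end{equation}
then every $\delta$-sum-private $(K,s)$-protocol has loss greater than $\frac15(16K)^{-1/p}$.
\end{thm}

The proof, in Appendix F, combines two lemmas. Consider the complete $n$-ary tree of depth $T$, and let $U$ be its set of non-root nodes. Write $|u|$ for the depth of $u$ and $u^-$ for its parent. Given a function $H_u$ at every node, a function $Q$ and a number $\eta>0$, define
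\begin{equation}
\label{mask}
\phi_u=H_u-H_{u^-}\quad(u\in U),\qquad
g_\xi=Q+\eta\sum_{u\in U}\xi_u\phi_u\quad(\xi\in\{0,1\}^U).
\end{equation}
For a signed measure, $\norm{\cdot}$ denotes the total mass of its variation. For a difference of probability laws, this is twice the distance $d_{\rm TV}$.

The first lemma bounds what agent $1$ can learn about the last step of a secret path. Its proof is in Appendix D.

\begin{lemma}
\label{lift}
Let $n\ge4$, let $L\ge1$ be an integer, and let $\eta=(N-2)/L$. Suppose that all $H_u$ and all $g_\xi$ belong to $\sF$. Fix a $\delta$-sum-private $(K,s)$-protocol with $\delta\le n^{-T/2}$. Give agents $1$ and $2$ the inputs $g_{\xi^1}$ and $g_{\xi^2}$, where $\xi^1,\xi^2$ are independent and uniform. Let $P_u$ be the law of $(\xi^1,V_1^K)$ when every other agent holds $H_u$. Then
\begin{equation}
\frac1{n^T}\sum_{|u|=T}\norm{P_u-P_{u^-}}\le n^{-T/2}\Big(11L\sqrt{T(2s+T\ln n)}\Big)^K.
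\end{equation}
\end{lemma}

To use this bound with $T=O(K)$, we need $1/\eta$ to be polynomial in $n$, although (\ref{mask}) has about $n^T$ terms that need not be convex. The second lemma provides such a family. Its proof is in Appendix E.

\begin{lemma}
\label{family}
Let $T\ge16$, $n\ge d$ and $\eta=1/(nd^4)$. Put $b=\lfloor d/T\rfloor$, $\rho=T^{-1/p}$ and $\gamma=\rho/(4T)$, and suppose that
\begin{equation}
\label{block}
b\gamma^2\ge288\ln(32n).
\end{equation}
Then $H_u$ and $Q$ can be chosen so that:
\begin{enumerate}[label=(\alph*)]
\item for every node $u$, we have $H_u\in\sF$, $0\le H_u\le2$ and $\min_\cC H_u=0$;
\item for every $\xi$, we have $g_\xi\in\sF$ and $0\le g_\xi\le\gamma/8$;
\item for all points $x_w\in\cC$ indexed by the nodes $w$ of depth $T-1$,
\[
\frac1{n^T}\sum_{|u|=T}H_u(x_{u^-})\ge\frac34(\rho-\gamma).
\]
\end{enumerate}
\end{lemma}

\section{The Cost of Sum Privacy in High-dimensional Optimization}

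In this section, fix an integer $c\ge3$, let $s=d^c$ and $3\le N\le d^c$, and let $d$ be sufficiently large. Then $\ln(dNs)=\Theta(\log d)$, and the next two theorems follow by substitution into Theorems \ref{private}--\ref{main}. Each holds whether privacy is required against one agent or against $N-2$, and whether or not the server does more than relay messages.

\begin{thm}
\label{cube}
Let $\cC=[-1,1]^d$ and $\norm{\nabla f_i}_1\le1$, and fix $\alpha\in(0,1/5]$. The least number of rounds in which a perfectly sum-private protocol attains loss $\alpha$ is $\widetilde\Theta(d^{1/3})$. Without sum privacy, $O(\log d)$ rounds suffice.
\end{thm}

\begin{thm}
\label{ball}
Let $\cC$ be the Euclidean unit ball and $\norm{\nabla f_i}_2\le1$, and suppose that $d\ge CK^4\ln(dNs)$. The best loss of a perfectly sum-private $K$-round protocol lies between $1/(20\sqrt K)$ and $2/\sqrt K$. Without sum privacy, loss $O(1/K)$ is attainable.
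\end{thm}

Thus, in the range of Theorem \ref{ball}, secret-shared GD as proposed in \cite{XYD} already has the optimal rate among all protocols that hide the summands.

Two of our assumptions cannot be dropped. For $N=2$, sum privacy is vacuous, since $F$ and one summand determine the other. With exponentially large $s$, the agents can securely average the values $f_i(x)-f_i(0)$ over a net of $\cC$ in one round. The hard inputs must also be too long to send to the server, and ours have descriptions of length $(dNs)^{\Theta(K)}$.

The assumption on $\delta$ is a limitation of the proof. On the cube, Theorem \ref{main} shows that loss $1/5$ requires
\begin{equation}
K\ge\min\bigg\{\Big(\frac{d}{C\ln(dNs)}\Big)^{1/3},\ \frac{\ln(1/\delta)}{8\ln(dNs)}\bigg\}.
\end{equation}
This is polynomial in $d$ whenever $\delta\le\exp(-d^{\Omega(1)})$, but it is only a constant when $\delta$ is inverse polynomial. We make no claim about computational security or differential privacy.

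\section{Conclusion}

Secret sharing hides the individual updates of a decentralized method at no cost in its rate. Hiding how the objective is divided has a cost. With perfect privacy and polynomial communication in high dimension, unlimited local computation gives no better rate than gradient queries, up to a constant on the Euclidean ball and up to logarithms on the cube at constant accuracy. It remains open whether the same bounds hold for inverse-polynomial privacy error, and how the number of rounds on the cube grows as the target loss tends to zero.

\appendix

\section{Proof of Theorem \ref{secure}}

Each masked value is uniform on $\mathbb R/M\mathbb Z$, so its rounding error $\varepsilon_i$ is uniform on $[-1/2,1/2]$. The masks cancel, and the sum of the broadcasts is congruent to $R\sum_ia_i+\sum_i\varepsilon_i$. This number has absolute value at most $4NR+N/2<M/2$, so it is the representative used in the output. The first claim follows.

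Fix a coalition and condition on its tapes and on all earlier broadcasts. The fresh masks shared among the remaining agents add to their values a uniformly random vector with sum zero. Hence their masked values are uniform subject to a prescribed sum, which depends on their inputs only through the sum of their $a_i$. In an affine protocol, that sum is determined by the history and the sum of their functions. Induction over the calls proves the second claim.

\section{Proof of Theorem \ref{private}}

Both protocols are affine and use $R=d$. Each averaged vector in $\mathbb R^d$ then has an unbiased error of Euclidean norm at most $1/2$.

(i) Run projected stochastic gradient descent from the origin, with step size $1/(2\sqrt K)$, and output the mean of the $K$ query points. The gradient estimates have norm at most $2$, so the standard bound gives expected loss at most $2/\sqrt K$.

(ii) We use the following result of Chakrabarty, Graur, Jiang and Sidford \cite[Theorem 2.2]{CGJS}, which builds on \cite{ReSQue}. Suppose that a convex function on $\mathbb R^d$ is $G$-Lipschitz in $l_\infty$ and has a minimizer of Euclidean norm at most $D$. Given unbiased subgradient estimates with second moment at most $\sigma^2$, one can reach expected error $\alpha$ with $\widetilde O((GD/\alpha)^{2/3})$ rounds of queries and $\widetilde O((\sigma D/\alpha)^2)$ queries in total.

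We must extend $F$ to $\mathbb R^d$ in a way that keeps the protocol affine. Let $\mu(x)=\max\{1,\norm{x}_\infty\}$, and for $y\in\cC$ let $c_F(y)=3+F(y)-F(0)-\ip{\nabla F(y)}{y}\in[1,3]$. Define
\[
\widetilde F(x)=\max_{y\in\cC}\big\{\ip{\nabla F(y)}{x}+c_F(y)\mu(x)\big\}
=\mu(x)\big(F(x/\mu(x))-F(0)+3\big).
\]
The equality holds because, by convexity of $F$, the maximum is attained at $y=x/\mu(x)$. The first expression shows that $\widetilde F$ is convex and $4$-Lipschitz in $l_\infty$. The second shows that $\widetilde F-F$ is constant on $\cC$ and that $\widetilde F(x/\mu(x))\le\widetilde F(x)$. It therefore suffices to minimize $\widetilde F$, which has a minimizer in $\cC$.

Fix a public choice of subgradient $\mu'(x)$. With $y=x/\mu(x)$, a subgradient of $\widetilde F$ at $x$ is the average of the vectors $\nabla f_i(y)+c_{f_i}(y)\mu'(x)$. Their entries lie in $[-4,4]$ and are affine in $f_i$. Apply the cited result with $G=4$, $D=\sqrt d$ and $\sigma=5$. For fixed $\alpha$, this takes $\widetilde O(d^{1/3})$ rounds and $\widetilde O(d)$ queries, each costing $O(d\log(dN))$ bits per agent.

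\section{Proof of Theorem \ref{fast}}

For $p=2$ we use Moreau smoothing, as suggested in \cite{AS}. Let
\[
\tilde f_i(x)=\min_{y\in\cC}\Big\{f_i(y)+\frac K2\norm{x-y}_2^2\Big\}.
\]
This function is convex and $K$-smooth. On $\cC$ it satisfies $f_i-1/(2K)\le\tilde f_i\le f_i$ and $\norm{\nabla\tilde f_i}_2\le1$. For a $\beta$-smooth convex function on the unit ball, Lan's method \cite{Lan} has expected error $O(\beta/K^2+\sigma/\sqrt K)$ after $K$ unbiased gradient queries of variance at most $\sigma^2$. Apply it to $\frac1N\sum_i\tilde f_i$, averaging the gradients with $R=dK$. Then $\beta=K$ and $\sigma\le1/K$, and the loss is $O(1/K)$.

For $p=\infty$, run Algorithm \ref{dual}, and let $x^*$ minimize $F$. The choice of $x_i^k$, together with $\ip{\hat\lambda^k}{x^*-x^k}\le0$, gives
\begin{equation}
\label{dd}
\frac1N\sum_i\big[f_i(x_i^k)+\ip{\lambda_i^k}{x_i^k-x^k}\big]
\le F(x^*)+\ip{\bar\lambda^k-\hat\lambda^k}{x^*-x^k}
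\le F(x^*)+\frac1K.
\end{equation}
The gains lie in $[-2,2]$, so exponential weights with the usual step size has regret at most $\sqrt{8K\ln(2d)}$ \cite[Theorem 2.2]{CBL}. With $\bar x_i=\frac1K\sum_kx_i^k$, this says
\[
\frac1K\sum_k\ip{\lambda_i^k}{x_i^k-x^k}\ge\norm{\bar x_i-\hat x}_\infty-\sqrt{8\ln(2d)/K}.
\]
Also $\frac1K\sum_kf_i(x_i^k)\ge f_i(\bar x_i)\ge f_i(\hat x)-\norm{\bar x_i-\hat x}_\infty$. Averaging (\ref{dd}) over $k$ and inserting these two bounds proves the claim.

\section{Proof of Lemma \ref{lift}}

Chains of indistinguishable inputs appear in lower bounds for private approximation \cite{HKKN}, and bounding the progress per round toward a coordinate hidden in noise is familiar from adaptive sparse recovery \cite{PW}. The argument below uses both ideas, alternating between two agents.

\textbf{The potential.} Subdivide each edge $(u^-,u)$ into $L$ {\em links}, and call the vertices of the subdivided tree {\em states}. To the state $z$ that lies $j$ links below $u^-$ on this edge, assign
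\[
H_z=H_{u^-}+\frac jL\phi_u .
\]
This is a convex combination of $H_{u^-}$ and $H_u$, so it belongs to $\sF$. For a link $e$, let $e^-$ be its endpoint nearer the root and $e^+$ the other endpoint. Let $u(e)$ be the lower node of the edge containing $e$, and put $\kappa_e=n^{-|u(e)|/2}$. Write $e'\preceq e$ if $e'$ lies on the path from the root to $e^+$.

For $a\in\{1,2\}$, let $P_{a,z}^k$ be the law of $(\xi^a,V_a^k)$ when agents $3,\dots,N$ hold $H_z$. Define
\[
D_{a,e}^k=P_{a,e^+}^k-P_{a,e^-}^k,\qquad
\Psi_k=\max_{a\in\{1,2\}}\Big(1+\sum_e\kappa_e\norm{D_{a,e}^k}\Big).
\]
The tapes are independent of the inputs, so $\Psi_0=1$. Let $B=\sqrt{2s+T\ln n}$. We will show that
\begin{equation}
\label{growth}
\Psi_k\le11LB\sqrt T\,\Psi_{k-1}\qquad(1\le k\le K).
\end{equation}
This proves the lemma, because
\[
n^{-T}\sum_{|u|=T}\norm{P_u-P_{u^-}}\le n^{-T}\sum_{e:\,|u(e)|=T}\norm{D_{1,e}^K}\le n^{-T/2}\Psi_K.
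\]
Fix $k$. We bound the term $a=1$ in $\Psi_k$; the other term is symmetric.

\textbf{Step 1: the messages of agent 2 bias few of its bits.} Given a pair $(\xi^2,V_2^{k-1})$, let $S\subseteq\{0,1\}^U$ consist of those $\xi$ for which agent $2$, holding $g_\xi$ and given the same tape and replies, would send the same messages in rounds $1,\dots,k$. Let $\beta_u$ be the mean of $2\xi_u-1$ over $S$. Both $S$ and $\beta$ are functions of $(\xi^2,V_2^{k-1})$, and {\em these functions do not depend on the state}.

Now fix a state $z$, the seed $\omega$ and the vector $\xi^1$. The run is then determined by $\xi^2$. Partition the values of $\xi^2$ into classes according to the messages of agent $2$ in rounds $1,\dots,k$. There are at most $2^s$ classes. By induction over the rounds, these messages determine all other messages and all replies through round $k$. Hence $V_1^k$ is constant on each class, and the class containing $\xi^2$ is exactly $S$.

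Conditioning on $\xi^2_u=1$ multiplies the probability of a class by $1+\beta_u$, and conditioning on $\xi_u^2=0$ multiplies it by $1-\beta_u$. Averaging over $\omega$ and $\xi^1$, we find that either conditioning changes $P_{1,z}^k$ in norm by at most
\begin{equation}
\label{influence}
\int|\beta_u|\,dP_{2,z}^{k-1}.
\end{equation}

The biases satisfy the level-one inequality (see \cite{OD}), whose proof is short. By Jensen's inequality,
\[
e^{\norm{\beta}_2^2}\le\E_{\xi\in S}\,e^{\sum_u\beta_u(2\xi_u-1)}
\le\frac{2^{|U|}}{|S|}\prod_u\cosh\beta_u
\le\frac{2^{|U|}}{|S|}\,e^{\norm{\beta}_2^2/2},
\]
so $\norm{\beta}_2^2\le2\ln(2^{|U|}/|S|)$. Put $c_u=|\beta_u|$ if $|S|\ge2^{|U|-s}n^{-T/2}$, and $c_u=0$ otherwise. The classes smaller than this threshold have total probability at most $n^{-T/2}$. Therefore
\begin{equation}
\label{levelone}
\sum_uc_u^2\le B^2\ \text{ everywhere},\qquad
\int|\beta_u|\,dP_{2,z}^{k-1}\le n^{-T/2}+\int c_u\,dP_{2,z}^{k-1}\ \text{ for every }z.
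\end{equation}

\textbf{Step 2: privacy exchanges a link for a bit.} Fix a link $e$ and let $u=u(e)$. Compare state $e^-$ with $\xi_u^2=1$ to state $e^+$ with $\xi_u^2=0$, keeping $\xi^1$ and all other bits of $\xi^2$ the same. Agent $2$ loses $\eta\phi_u$, and agents $3,\dots,N$ together gain $(N-2)\phi_u/L=\eta\phi_u$. The sum of the inputs is unchanged, and so is the input of agent $1$. By sum privacy, the two conditional laws of $(\xi^1,V_1^k)$ differ in norm by at most $2\delta\le2n^{-T/2}$. Removing the two conditionings by (\ref{influence}) and (\ref{levelone}) gives
\begin{equation}
\label{exchange}
\norm{D_{1,e}^k}\le4n^{-T/2}+\int c_{u(e)}\,d\big(P_{2,e^-}^{k-1}+P_{2,e^+}^{k-1}\big).
\end{equation}

\textbf{Step 3: summing over the tree.} Telescoping from the root gives an inequality between measures,
\begin{equation}
\label{dominate}
P_{2,e^\pm}^{k-1}\le P_{2,\rm root}^{k-1}+\sum_{e'\preceq e}\big|D_{2,e'}^{k-1}\big|.
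\end{equation}
Fix a link $e'$, and let $U'$ be the subtree rooted at $u(e')$. It has at most $T$ levels, and each level contributes $\kappa_{e'}^2$ to $\sum_{u\in U'}n^{-|u|}$. By Cauchy--Schwarz and (\ref{levelone}), at every point,
\[
\sum_{e\succeq e'}\kappa_ec_{u(e)}\le L\sum_{u\in U'}n^{-|u|/2}c_u\le LB\sqrt T\,\kappa_{e'}.
\]
In the same way, $\sum_e\kappa_ec_{u(e)}\le LB\sqrt T$. Since $n\ge4$, we also have $\sum_e\kappa_e=L\sum_{t=1}^Tn^{t/2}\le2Ln^{T/2}$.

Multiply (\ref{exchange}) by $\kappa_e$, insert (\ref{dominate}), and sum over $e$. Exchanging the sums over $e$ and $e'$ yields
\[
\sum_e\kappa_e\norm{D_{1,e}^k}
\le8L+2LB\sqrt T\Big(1+\sum_{e'}\kappa_{e'}\norm{D_{2,e'}^{k-1}}\Big)
\le8L+2LB\sqrt T\,\Psi_{k-1}.
\]
Since $L,B,T,\Psi_{k-1}\ge1$, this proves (\ref{growth}).

\section{Proof of Lemma \ref{family}}

Condition (\ref{block}) implies
\begin{equation}
\label{small}
d\ge288,\qquad\gamma^2\ge288\,T/d,\qquad\gamma\ge17/\sqrt d.
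\end{equation}

\textbf{Construction.} Choose $T$ disjoint blocks of $b$ coordinates. Independently for each $u\in U$, let $v_u$ have independent uniform entries $\pm b^{-1/q}$ on block $|u|$, and zeros elsewhere. Thus $\norm{v_u}_q=1$. Define
\[
\ell_u(x)=\rho+\ip{v_u}{x}-|u|\gamma,\qquad
\psi(t)=\max_{0\le\theta\le1}\big(\theta t-\gamma\theta^2/2\big),
\]
and set
\[
H_{\rm root}=0,\qquad H_u=H_{u^-}+\psi(\ell_u-H_{u^-}),\qquad Q(x)=\frac{\gamma}{16d}\norm{x}_2^2 .
\]
The function $\psi$ satisfies $\max\{0,t-\gamma/2\}\le\psi(t)\le\max\{0,t\}$. Its derivative takes values in $[0,1]$ and is $(1/\gamma)$-Lipschitz.

\textbf{Property (a).} We have $H_u=\max_{\theta\in[0,1]}\{(1-\theta)H_{u^-}+\theta\ell_u-\gamma\theta^2/2\}$. By induction, $H_u$ is convex, continuously differentiable and $1$-Lipschitz in $l_p$. Moreover, $H_u\ge H_{u^-}\ge0$, and on $\cC$,
\begin{equation}
\label{sandwich}
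\max_w\ell_w-\gamma/2\le H_u\le\max\{0,\max_w\ell_w\}\le2,
\end{equation}
where $w$ ranges over the non-root nodes on the path to $u$, including $u$. The point $x^*=-\rho b^{-1/p}\sum_w\operatorname{sign}(v_w)$ lies in $\cC$ and has $\ip{v_w}{x^*}=-\rho$ for each such $w$. Hence $H_u(x^*)=0$.

We also need a smoothness bound. Let $\theta_u=\psi'(\ell_u-H_{u^-})$, which is $(2/\gamma)$-Lipschitz in $l_2$. Since $\nabla H_u=(1-\theta_u)\nabla H_{u^-}+\theta_uv_u$,
\[
\nabla H_u(x)-\nabla H_u(y)
=(1-\theta_u(x))\big(\nabla H_{u^-}(x)-\nabla H_{u^-}(y)\big)
+\big(\theta_u(x)-\theta_u(y)\big)\big(v_u-\nabla H_{u^-}(y)\big).
\]
Each level thus adds at most $4/\gamma$ to the Euclidean Lipschitz constant of the gradient. It follows that $\nabla\phi_u$ is $(8T/\gamma)$-Lipschitz. Also $0\le\phi_u\le2$ and $\norm{\nabla\phi_u}_q\le2$ on $\cC$.

\textbf{Bounded overlap.} Call $u\in U$ {\em active} at $x$ if $\ell_u(x)\ge H_{u^-}(x)$. If $u$ is not active at $x$, then $\phi_u$ vanishes near $x$. We claim that, with probability greater than $1/2$,
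\begin{equation}
\label{overlap}
\text{every $x\in\cC$ has at most $2nd^2$ active nodes.}
\end{equation}

Take a $(\gamma/8)$-net of $\cC$ in $l_p$, contained in $\cC$, of size at most $(1+16/\gamma)^d\le d^{d/2}$. Fix a net point $y$, and put $h_u=12|\ip{v_u}{y}|/\gamma$. The inner product $\ip{v_u}{y}$ is a sum of independent signs whose squared coefficients total at most $b^{-2/q}b^{1-2/p}=1/b$. By Hoeffding's inequality and (\ref{block}), for every integer $j\ge1$,
\begin{equation}
\label{tail}
\Pr[h_u\ge j]\le2e^{-b\gamma^2j^2/288}\le(16n)^{-j}.
\end{equation}
Mark the root. Then, going down the tree, mark $u$ if it has a marked proper ancestor at some distance $j\le h_u$.

First we show that few nodes are marked. Suppose that at least $m=d^2$ non-root nodes are marked. Take the $m$ shallowest, and attach each to an ancestor that caused it to be marked. That ancestor is the root or another of the chosen nodes, so we obtain a rooted tree with $m$ edges. There are at most $4^m$ ordered shapes for this tree. Given its shape, each successive vertex is specified by a distance $j\ge1$ and one of at most $n^j$ descendants of the vertex above it. The variables $h_u$ of distinct nodes are independent. By (\ref{tail}), such a tree exists with probability at most
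\[
4^m\Big(\sum_{j\ge1}n^j(16n)^{-j}\Big)^m=(4/15)^m.
\]
Since $d^{d/2}(4/15)^{d^2}<1/2$, with probability greater than $1/2$ every net point has at most $d^2$ marked nodes, counting the root.

Next, let $u$ be active at $x$, and let $y$ be a net point within $\gamma/8$ of $x$. We show that $u$ or $u^-$ is marked for $y$. Suppose that $u^-$ is unmarked. Let $w$ be the first unmarked node on the path from the root to $u^-$, and put $j=|u|-|w|\ge1$. The parent of $w$ is marked, so $h_w<1$. By (\ref{sandwich}), $\ell_u(x)\ge H_{u^-}(x)\ge\ell_w(x)-\gamma/2$. Hence
\[
\ip{v_u-v_w}{y}\ge\ip{v_u-v_w}{x}-\gamma/4\ge(j-3/4)\gamma\ge j\gamma/4.
\]
Thus $h_u+h_w\ge3j$, and so $h_u>3j-1\ge j+1$. The marked node $w^-$ is at distance $j+1$ from $u$, so $u$ is marked. There are therefore at most $(n+1)d^2$ active nodes, which proves (\ref{overlap}).

\textbf{Property (b).} Assume (\ref{overlap}), and write $g_\xi=Q+\Delta_\xi$. Near any point of $\cC$, at most $2nd^2$ terms of $\Delta_\xi$ are nonzero. Since $\eta=1/(nd^4)$, we get
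\[
0\le\Delta_\xi\le4/d^2,\qquad\norm{\nabla\Delta_\xi}_q\le4/d^2.
\]
Likewise, $\nabla\Delta_\xi$ is locally Lipschitz with constant $16T/(\gamma d^2)$, and hence Lipschitz with that constant on the convex set $\cC$. By (\ref{small}), this constant is at most $\gamma/(8d)$, the strong convexity of $Q$. So $g_\xi$ is convex. On $\cC$ we have $0\le Q\le\gamma/16$ and $\norm{\nabla Q}_q\le\gamma/8$. As $4/d^2\le\gamma/16$, property (b) follows.

\textbf{Property (c).} For a node $w$ of depth $T-1$, let $\bar v_w$ be the mean of $v_u$ over its $n$ children. Since $1\le q\le2$, Jensen's inequality gives $\E\norm{\bar v_w}_q\le n^{-1/2}$. By Markov's inequality, with probability at least $1/2$ the mean of $\norm{\bar v_w}_q$ over all such $w$ is at most $2/\sqrt n\le\gamma/4$. Fix the vectors so that this event and (\ref{overlap}) both hold.

For a leaf $u$, (\ref{sandwich}) and $T\gamma=\rho/4$ give $H_u(x)\ge\frac34\rho-\frac12\gamma+\ip{v_u}{x}$. The mean of $\ip{v_u}{x_w}$ over the children of $w$ is at least $-\norm{\bar v_w}_q$. Averaging over $w$ proves (c).

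\section{Proof of Theorem \ref{main}}

Set $T=16K$ and $n=dNs$. We have $\gamma^{-2}=16T^{2+2/p}$, and $b\ge d/(2T)$ once $d\ge T$. So (\ref{range}) implies (\ref{block}) for a large enough universal constant $C$. Take the family of Lemma \ref{family}, and put $L=(N-2)nd^4$, so that $\eta=(N-2)/L$. Since $\delta\le n^{-8K}=n^{-T/2}$, Lemma \ref{lift} applies.

By (\ref{block}), $T\le T\ln n\le d$, and hence $T(2s+T\ln n)\le d(2s+d)\le n^2$. Also $L\le n^5$ and $11\le n$. Therefore
\[
\frac1{n^T}\sum_{|u|=T}\norm{P_u-P_{u^-}}\le n^{-8K}n^{7K}\le\frac1n\le\frac\gamma4.
\]

The output $\hat x$ is a function of $(\xi^1,V_1^K)$. Since $|H_u-1|\le1$, replacing $P_u$ by $P_{u^-}$ changes the expectation of $H_u(\hat x)$ by at most $\norm{P_u-P_{u^-}}$. Apply property (c), with $x_w$ distributed as the output under $P_w$, and take expectations. This gives
\[
\frac1{n^T}\sum_{|u|=T}\E_{P_u}H_u(\hat x)\ge\frac34(\rho-\gamma)-\frac\gamma4=\frac34\rho-\gamma.
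\]

In the experiment for the leaf $u$, the objective is $F=\frac1N\big(g_{\xi^1}+g_{\xi^2}+(N-2)H_u\big)$. By properties (a) and (b) and $N\ge3$, we have $F\ge H_u/3$ and $\min_\cC F\le\gamma/12$. The expected loss, averaged over $u$, $\xi^1$ and $\xi^2$, is thus at least
\[
\frac\rho4-\frac{5\gamma}{12}>\frac\rho5=\frac15(16K)^{-1/p},
\]
where we used $\gamma\le\rho/64$. Some fixed choice of $u$, $\xi^1$ and $\xi^2$ has at least this expected loss, which completes the proof.

\end{document}
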